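# Independence of means of distributions chosen from a Dirichlet process

Claude

*Autonomous unpublished manuscript*

Let $P$ be a Dirichlet process on $R^2$ with parameter $M(Q_1\times Q_2)$, where $M>0$, and assume only that the mean vector of $P$ exists. We show that its two coordinates are independent if and only if at least one of $Q_1,Q_2$ is a Cauchy distribution, point masses being counted as Cauchy. If $Q_1$ and $Q_2$ have first moments, then convex Lipschitz functions of the two coordinates are nonnegatively correlated. This follows from a correlation inequality for the weights of $P$. Both results extend to products of multivariate distributions.

*Key words and phrases.* Dirichlet process, mean, independence, Cauchy distribution, majorization.

## 1. Introduction and summary

Let $P$ be a Dirichlet process (Ferguson, 1973) with parameter $MQ$, where $M>0$ and $Q$ is a distribution on $R^d$. Feigin and Tweedie (1989) show that the mean $\mu(P)=\int x\,dP$ exists almost surely if and only if $\int\log(1+|x|)\,dQ<\infty$. We assume this condition throughout. We call a distribution on $R$ *Cauchy* if its characteristic function is $e^{-cs}$ for $s\ge0$, with $\operatorname{Re}c\ge0$. This includes the point masses.

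Yamato (1984) shows that if $Q$ is Cauchy, univariate or multivariate, then $\mu(P)$ has the distribution $Q$. A product of two Cauchy distributions is a bivariate Cauchy distribution, so in this case the independence of the coordinates passes from $Q$ to $\mu(P)$. We ask for which product measures $Q=Q_1\times Q_2$ the coordinates $X,Y$ of $\mu(P)$ are independent.

If $Q_1,Q_2$ are centered with variances $\sigma_1^2,\sigma_2^2$, formula (3) of Yamato (1984) gives

$$\operatorname{Cov}(X^2,Y^2)=\frac{2M\sigma_1^2\sigma_2^2}{(M+1)^2(M+2)(M+3)}.$$

The difficulty therefore lies with heavy tails. For example, the characteristic function of a non-Cauchy distribution may agree with a Cauchy one to every order at the origin.

Lijoi and Regazzini (2004) and Letac and Piccioni (2018) study characterizations of the Cauchy distribution by equalities in law involving $\mu(P)$. Dolera and Favaro (2026) determine, for $Q$ with finite variance, when the mean and the variance of $P$ are independent. We have not found the present question in the literature. Our use of Mellin transforms and their poles follows Linnik's treatment of identically distributed linear forms (see Kagan, Linnik and Rao, 1973).

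In Section 2 we prove two lemmas on the weights of $P$. The first says that a certain covariance, depending on two complex exponents, does not vanish. The second is a correlation inequality for Schur-convex functions.

In Section 3 we show that $X$ and $Y$ are independent if and only if $Q_1$ or $Q_2$ is Cauchy. This holds for every $M$, with no further assumption on moments, symmetry or smoothness. We also find the sign of the dependence when first moments exist.

The multivariate case is treated in Section 4.

## 2. Preliminaries

Let $B,B_1,B_2,\dots$ have the density $M(1-u)^{M-1}$ on $(0,1)$ and let $V,V_1,V_2,\dots$ have the distribution $Q$, all independent. By Sethuraman (1994), we may let $P$ put the mass $P_j=B_j\prod_{i<j}(1-B_i)$ at $V_j$.

For $Q$ on $R$, let $\phi$ and $\psi$ be the characteristic functions of $Q$ and $\mu(P)$. Then $\psi(s)=E\prod_j\phi(P_js)$ (Yamato, 1984, Lemma 2). Since $E\sum_jP_j^r<\infty$ for $r>0$, it follows that

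$$\phi(s)-1=O(s^r)\quad\text{implies}\quad\psi(s)-1=O(s^r)\qquad(s\downarrow0).\tag{1}$$

Separating the first factor of the product gives

$$\psi(s)=Ea_s(B),\qquad a_s(u)=\phi(us)\,\psi((1-u)s).\tag{2}$$

Let $H$ be the complex $L^2$ space of the distribution of $B$, and let $H(Q)$ be the closed linear span of the functions $a_s-\psi(s)$, $s\in R$. It is closed under conjugation, since $a_{-s}=\bar a_s$. Put

$$m(\alpha)=\frac{\Gamma(M+\alpha)}{\Gamma(M+1)\Gamma(\alpha)},\qquad e_\alpha(u)=\frac{m(\alpha)u^\alpha+(1-u)^\alpha-1}{\alpha(\alpha-1)}.$$

For $\operatorname{Re}\alpha>0$ we have $EB^{\alpha-1}=1/m(\alpha)$. The singularities of $e_\alpha$ at $\alpha=0,1$ are removable, and $e_0(u)=-1/M-\log(1-u)$. The map $\alpha\mapsto e_\alpha\in H$ is holomorphic for $\operatorname{Re}\alpha>-\frac12\min(1,M)$, and $Ee_\alpha(B)=0$. Finally, let

$$\mathcal A=[0,1)\cup\{\alpha:\operatorname{Re}\alpha\ge1\}.$$

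**Lemma 1.** *If $\alpha,\beta\in\mathcal A$ and $\operatorname{Im}\alpha\cdot\operatorname{Im}\beta\le0$, then $E[e_\alpha(B)e_\beta(B)]\ne0$.*

**Proof.** This is clear for $\alpha=\beta=0$, so we exclude that case. Put $a=\alpha-1$, $b=\beta-1$, $\sigma=\alpha+\beta$ and

$$F(c)=\frac{\Gamma(c+1)\Gamma(c+\sigma)}{\Gamma(c+\alpha)\Gamma(c+\beta)},\qquad S(c)=\frac{\Gamma(c+2)\Gamma(c+\sigma)}{\Gamma(c+\alpha+1)\Gamma(c+\beta+1)}.$$

Evaluating the beta integrals, we obtain

$$\alpha\beta ab\,E[e_\alpha(B)e_\beta(B)]=\frac{\sigma}{M+\sigma}\cdot\frac{F(0)+M-F(M)}{F(M)}.$$

We have $F(0)=\alpha\beta S(0)$ and

$$\frac{F(c)}{c}-\frac{F(c+1)}{c+1}=\frac{\alpha\beta S(c)}{c(c+1)}.$$

Also $F(c)/c\to1$ and $S(c)\to1$ as $c\to\infty$. Summing over $c=M,M+1,\dots$ gives

$$F(M)-M=\alpha\beta\sum_{n\ge0}q_nS(M+n),\qquad q_n=\frac{M}{(M+n)(M+n+1)},\qquad\sum_{n\ge0}q_n=1.$$

With $R(c)=S(c)/S(0)$, it follows that

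$$E[e_\alpha(B)e_\beta(B)]=\frac{\Gamma(\sigma+1)}{\Gamma(\alpha+1)\Gamma(\beta+1)(M+\sigma)F(M)}\sum_{n\ge0}q_n\frac{1-R(M+n)}{ab}.\tag{3}$$

The quotients are defined by continuity when $ab=0$. The factor before the sum is finite and nonzero. If $\Psi=\Gamma'/\Gamma$, then for $c>0$

$$\log R(c)=ab\int_0^1\!\!\int_0^1\big[\Psi'(c+2+xa+yb)-\Psi'(2+xa+yb)\big]\,dx\,dy.\tag{4}$$

Up to exchanging $\alpha$ and $\beta$, three cases cover all pairs.

(i) *$\alpha$ and $\beta$ are real.* The integral in (4) is negative, so every term of the sum in (3) is positive.

(ii) *$0\le\alpha\le1$ and $\beta$ is not real.* Then $\operatorname{Re}\beta\ge1$, and by conjugation we may assume $\operatorname{Im}\beta>0$. From (4),

$$\operatorname{Im}\log R(c)=\int_a^0\big[\operatorname{Im}\Psi(1+x+\beta)-\operatorname{Im}\Psi(c+1+x+\beta)\big]\,dx.$$

For $p\ge1$ and $q>0$, the number $\operatorname{Im}\Psi(p+iq)=\sum_{k\ge0}q/((p+k)^2+q^2)$ lies in $(0,\pi/2)$ and is strictly decreasing in $p$. Hence $\operatorname{Im}R(c)>0$ if $-1\le a<0$, and $\operatorname{Im}\partial_aR(c)<0$ at $a=0$. In both cases $(1-R(c))/a$ has positive imaginary part for every $c>0$, so the sum is not zero.

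(iii) *$\operatorname{Re}a\ge0$, $\operatorname{Re}b\ge0$ and $ab\ne0$.* The number $S(c)$ is the product of the factors $1+ab/(k(k+a+b))$ over $k=c+2,c+3,\dots$, and

$$\Big|1+\frac{ab}{k(k+a+b)}\Big|^2=1+\frac{2\operatorname{Re}(ab)+2k^{-1}(|a|^2\operatorname{Re}b+|b|^2\operatorname{Re}a)+k^{-2}|ab|^2}{|k+a+b|^2}.$$

Our assumption gives $\operatorname{Re}(ab)\ge0$, so the right side is strictly decreasing in $k$. Thus $|R(c)|<1$ for $c>0$, and $\sum q_nR(M+n)\ne1$. ∎

Call a function of a probability vector $(p_1,p_2,\dots)$ *Schur-convex* if it depends only on the ranked entries and does not decrease when mass is moved from one entry to another that is at least as large.

**Lemma 2.** *If $\Phi_1,\Phi_2$ are bounded, Schur-convex and continuous in the $\ell^1$ norm, then*

$$\operatorname{Cov}\big(\Phi_1(P_1,P_2,\dots),\,\Phi_2(P_1,P_2,\dots)\big)\ge0.$$

**Proof.** Draw $n$ indices independently from $(P_j)$. Their relative frequencies converge almost surely to $(P_j)$ in $\ell^1$. Regard the draws as balls, grouped into blocks by their indices. It suffices to show that the resulting partition of $n$ has *positive correlations*: any two functions that increase in the majorization order have nonnegative covariance.

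We use a theorem of Harris (1977). Suppose a continuous-time Markov chain on a finite partially ordered set preserves increasing functions and jumps only between comparable states. Then it preserves positive correlations.

Consider the Moran chain which, at rate one, deletes a uniformly chosen ball and then adds a new one. The new ball starts a block with probability $M/(M+n-1)$, and otherwise joins the block of a uniformly chosen ball. By exchangeability and the urn scheme of Blackwell and MacQueen (1973), the law of our partition is stationary. It is the limit law from every state, because the partition into singletons can always be reached. A jump moves one ball, so it connects comparable partitions.

It remains to check monotonicity; compare Bufetov and Gorin (2015) for the Young graph. The order is generated by pairs $\lambda'\le\lambda$, where $\lambda$ arises by moving one marked ball from a block of size $l$ to a block of size $k\ge l$. Use the same random choices for both configurations. If neither of these two blocks is involved, the order is kept. Otherwise their new sizes are as follows.

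| Chosen ball | Deletion: $\lambda'$; $\lambda$ | Addition: $\lambda'$; $\lambda$ |
|---|---|---|
| unmarked, first block | $(k-1,l)$; $(k,l-1)$ | $(k+1,l)$; $(k+2,l-1)$ |
| marked | $(k,l-1)$; $(k,l-1)$ | $(k,l+1)$; $(k+2,l-1)$ |
| unmarked, second block | $(k,l-1)$; $(k+1,l-2)$ | $(k,l+1)$; $(k+1,l)$ |

In each entry the second pair majorizes the first. So deletion and addition each preserve increasing functions, and hence so does the chain. We start it from a fixed state and let time tend to infinity. ∎

## 3. Bivariate case

Let $Q=Q_1\times Q_2$ and $\mu(P)=(X,Y)$, and let $\phi_i,\psi_i$ be the functions associated with $Q_i$. If $X$ and $Y$ are independent, then (2) applied to $sX+tY$ gives

$$\psi_1(s)\psi_2(t)=E\big[\phi_1(Bs)\psi_1((1-B)s)\,\phi_2(Bt)\psi_2((1-B)t)\big].\tag{5}$$

Hence $H(Q_1)$ and $H(Q_2)$ are orthogonal. We shall show that if neither factor is Cauchy, then each space contains some $e_\alpha$ with $\alpha\in\mathcal A$, which Lemma 1 forbids.

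For a distribution on $R$ and a complex number $c$, put

$$\delta(s)=e^{cs}\phi(s)-1,\qquad\eta(s)=e^{cs}\psi(s)-1\qquad(s\ge0).$$

Then

$$e^{cs}a_s(u)=\big(1+\delta(us)\big)\big(1+\eta((1-u)s)\big).\tag{6}$$

Write $\|f\|_s=\sup_{0\le x\le s}|f(x)|$. We say that the distribution satisfies *condition* (K) if there are $\kappa\in L^1(0,1)$ and $C<\infty$ such that, for all $c$ and all $s>0$,

$$\Big|\eta(s)-\int_0^1\kappa(x)\eta(sx)\,dx\Big|\le C\|\delta\|_s\|\eta\|_s.\tag{K}$$

This condition takes the place of any smoothness assumption.

**Lemma 3.** *If $X$ and $Y$ are independent and $\phi_2\ne\psi_2$, then $Q_1$ satisfies* (K).

**Proof.** Convolutions are taken on $[0,1]$, and no constant below depends on $c,s,t$. For $t\ge0$ put

$$\omega(x)=x^{M-1},\qquad g(x)=\phi_2(tx),\qquad W(x)=\omega(x)\psi_2(tx).$$

Then (2) reads $xW=Mg*W$.

We first find a measure $\rho$ with $\rho*W=\omega$. Let $h(x)=M(g(x)-1)/x$ and let $V'$ have the distribution $Q_2$. The bound $|g(x)-1|\le E\min(2,tx|V'|)$ and the logarithmic moment give

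$$\int_0^1|h|\le C_0+2M\log(1+t).$$

Thus $\rho=\sum_{n\ge0}(-h)^{*n}/n!$ is a unit mass at $0$ plus an integrable density $\rho_t$, and its total variation is $O((1+t)^{2M})$. Multiplication by $x$ is a derivation for convolution, so $x\rho=-M(g-1)*\rho$. Therefore $U=\rho*W$ satisfies $xU=M\int_0^xU$, and $U$ is a multiple of $\omega$. Since $\int_0^xU\sim x^M/M$ as $x\downarrow0$, we have $U=\omega$.

Now let $\delta,\eta$ be associated with $Q_1$. Write $\delta_s(x)=\delta(sx)$, $\eta_s(x)=\eta(sx)$ and $\epsilon=\|\delta\|_s\|\eta\|_s$. Equation (5) at $(sx,tx)$, multiplied by $x^Me^{csx}$, is

$$x(1+\eta_s)W=M[(1+\delta_s)g]*[(1+\eta_s)W].$$

Subtracting $xW=Mg*W$, we get

$$M(\delta_sg)*W=x\eta_sW-Mg*(\eta_sW)+O(x^M\epsilon).\tag{7}$$

For $t=0$ this says that $D(x)=Mx^{-M}(\delta_s*\omega)(x)$ satisfies

$$D(x)=\eta_s(x)-Mx^{-M}\int_0^x\eta_s\,\omega+O(\epsilon).\tag{8}$$

For general $t$, convolve (7) with $\rho$ and evaluate at $x=1$. This gives

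$$M\int_0^1\delta_s(x)\phi_2(tx)(1-x)^{M-1}dx=\psi_2(t)\eta(s)+\int_0^1\kappa_t\,\eta_s+O\big((1+t)^{2M}\epsilon\big),\tag{9}$$

where $\kappa_t(x)=W(x)[x\rho_t(1-x)-M(\rho*g)(1-x)]$ has $L^1$ norm $O((1+t)^{2M})$.

By uniqueness of Laplace transforms, there is $\lambda>0$ with

$$\gamma=\int_0^\infty\lambda e^{-\lambda t}\big(\phi_2(t)-\psi_2(t)\big)\,dt\ne0.$$

We integrate (9) against $\lambda e^{-\lambda t}dt$. On the left, $\phi_2(tx)$ is replaced by $E(1-\zeta x)^{-1}$, where $\zeta=iV'/\lambda$. Differentiating $(y-x)^M(1-\zeta y)^{-M}$ in $y$ shows that

$$\frac{(1-x)^{M-1}}{1-\zeta x}=\frac{(1-x)^{M-1}}{1-\zeta}-M\zeta(1-\zeta)^{M-1}\int_x^1\frac{(y-x)^{M-1}}{(1-\zeta y)^{M+1}}\,dy.$$

So the integrated left side equals

$$D(1)\,E(1-\zeta)^{-1}-\int_0^1k(y)D(y)\,dy,\qquad k(y)=E\,\frac{M\zeta(1-\zeta)^{M-1}y^M}{(1-\zeta y)^{M+1}}.$$

Because $\zeta$ is purely imaginary, $|1-\zeta y|\ge\max(1,y|1-\zeta|)$, and the last fraction has modulus at most $M$. By (8), the integrated left side is therefore

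$$\eta(s)\,E(1-\zeta)^{-1}+\int_0^1\kappa'\eta_s+O(\epsilon),$$

with $\kappa'\in L^1(0,1)$ independent of $c$ and $s$. The coefficients of $\eta(s)$ on the two sides differ by $\gamma$, and division by $\gamma$ gives (K). ∎

**Lemma 4.** *If a distribution $Q$ on $R$ satisfies* (K) *and is not Cauchy, then $e_\alpha\in H(Q)$ for some $\alpha\in\mathcal A$.*

**Proof.** Suppose that $e_\alpha\notin H(Q)$ for all $\alpha\in\mathcal A$. We show that $Q$ is Cauchy. Let $r_0=\sup\{r\ge0:E|V|^r<\infty\}$.

*Step 1: $r_0>0$.* Suppose $r_0=0$ and take $c=0$. The function $T(s)=E\min(1,s|V|)$ is nondecreasing, $T(sx)\le(1+x)T(s)$, and $|\delta|\le2T$. For each $n\ge2$ there is $s_n\in(0,1/n)$ with

$$T(ns_n)\le(1+1/n)\,T(s_n/n).$$

Otherwise iteration would give $T(s)=O(s^r)$ for some $r>0$, and then $r_0>0$. Thus $T(s_nx)/T(s_n)\to1$ for every $x>0$.

Write $f^\circ(s)=\int_0^\infty f(sy)e^{-y}dy$. Then $\delta^\circ(s)=E[isV/(1-isV)]$. For $L\ge2$,

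$$|\delta^\circ(s)+T(s)|\le2E\min\big(s|V|,(s|V|)^{-1}\big)\le\frac{2T(s)}{L}+4\Big[T(Ls)-T\Big(\frac{s}{2L}\Big)\Big].$$

Hence $\delta^\circ(s_nx)/T(s_n)\to-1$ for every $x>0$.

Let $\xi(s)=E[\delta(Bs)\psi((1-B)s)]$. Since $\psi$ is bounded and $\psi(0)=1$, dominated convergence gives $\xi^\circ(s_nx)/T(s_n)\to-1$, boundedly for $0<x\le1$. By (2), $\psi(s)-\xi(s)=Ms^{-M}\int_0^s\psi(x)x^{M-1}dx$, and this function has the derivative $M\xi(s)/s$. Therefore

$$a_s(u)-\psi(s)=\delta(us)\psi((1-u)s)+\xi((1-u)s)-\xi(s)-M\int_{1-u}^1\xi(sx)\frac{dx}{x}.$$

Apply the operation $\circ$ in $s$, put $s=s_n$, and divide by $T(s_n)$. We obtain elements of $H(Q)$ that are bounded by a multiple of $1+|\log(1-u)|$ and converge pointwise to $-1-M\log(1-u)=Me_0(u)$. Thus $e_0\in H(Q)$, a contradiction.

*Step 2: continuation of Mellin transforms.* Write $\hat f(z)=\int_0^1f(s)s^{-z-1}ds$. Suppose that, for some $c$ and some $p,q>0$, we have $\delta(s)=O(s^p)$ and $\eta(s)=O(s^q)$. We claim that $\hat\eta$ and $\hat\delta$ extend meromorphically to the strip $0<\operatorname{Re}z<p+q$, with no poles in $\mathcal A$ except possibly a simple pole at $1$.

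Let $w\in H$ satisfy $Ew(B)=0$ and $E[w(B)a_s(B)]=0$ for all $s$. By (2) and (6),

$$E[\delta(Bs)+\eta((1-B)s)]=\eta(s)+O(s^{p+q}),$$

$$E\big[w(B)\{\delta(Bs)+\eta((1-B)s)\}\big]=O(s^{p+q}).$$

For $f=\delta$ or $\eta$ and $0<\operatorname{Re}z<\min(p,q)$,

$$\int_0^1f(us)s^{-z-1}ds=u^z\hat f(z)-\int_1^{1/u}f(uy)y^{-z-1}dy.$$

The last integral is holomorphic for $\operatorname{Re}z>0$, and its modulus is at most $\sup_{[0,1]}|f|/\operatorname{Re}z$. Let $\equiv$ denote equality up to a function holomorphic in the whole strip. Since $EB^z$ has no zeros there and $1-E(1-B)^z=m(z)EB^z$, the two relations give

$$\hat\delta(z)\equiv m(z)\hat\eta(z),\qquad z(z-1)\,E[w(B)e_z(B)]\,\hat\eta(z)\equiv0.$$

For each $\alpha\in\mathcal A$ we can choose $w$ with $E[w(B)e_\alpha(B)]\ne0$, because $e_\alpha$ has mean zero and is not in $H(Q)$. The claim follows.

*Step 3: $r_0\ge1$.* Suppose $0<r_0<1$ and take $c=0$. By (1), Step 2 applies with $p=q\in(r_0/2,r_0)$. So $\hat\delta$ continues holomorphically across $z=r_0$, and therefore so does

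$$\int_0^1(1-\operatorname{Re}\phi(s))\,s^{-z-1}ds.$$

For real $z\in(0,2)$ this integral converges exactly when $E|V|^z<\infty$, so its abscissa of convergence is $r_0$. By Landau's theorem, the abscissa of convergence of the transform of a nonnegative function is a singular point (Widder, 1941, Chapter II). This is a contradiction.

*Step 4: for a suitable $c$, $\eta(s)=O(s^q)$ for every $q$.* By Step 3 and (1), $\delta$ and $\eta$ are $O(s^r)$ for every $r<1$ and every $c$. So $\hat\eta$ is holomorphic for $\operatorname{Re}z<1$, and its only possible pole in Step 2 is a simple pole at $1$. Changing the constant from $0$ to $c$ adds $cs+O(s^{7/4})$ to $\eta$, which adds $c/(1-z)$ to the polar part. We fix $c$ so that the pole disappears.

Choose $A$ with $\int_0^1(|\kappa|-A)^+\le1/4$. Then (K) gives

$$\|\eta\|_s\le2A\sup_{0<r\le s}\frac1r\int_0^r|\eta|\qquad\text{whenever }C\|\delta\|_s\le\tfrac14.\tag{10}$$

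Suppose that $\eta(s)=O(s^q)$ for some $q\ge3/4$, and put $q'=q+1/2$. By Step 2, $\hat\eta$ is holomorphic for $\operatorname{Re}z<q+3/4$. Let $\eta^*=\eta\,1_{(0,1]}$ and

$$f(s)=\eta^*(s)-\int_0^1\kappa(x)\eta^*(sx)\,dx\qquad(s>0).$$

This function is bounded, and it is $O(s^{q+3/4})$ at $0$ by (K). By Fubini's theorem and analytic continuation,

$$\Big(1-\int_0^1\kappa(x)x^zdx\Big)\hat\eta(z)=\int_0^\infty f(s)s^{-z-1}ds\qquad(0<\operatorname{Re}z<q+3/4).$$

By the Riemann–Lebesgue lemma, the factor in parentheses tends to $1$ as $|\operatorname{Im}z|\to\infty$, uniformly for $1/2\le\operatorname{Re}z\le q'$. Plancherel's theorem now bounds the $L^2$ norms of $\hat\eta$ uniformly on the vertical lines of that strip. Applied to $\eta^*$ itself, it does the same for $\operatorname{Re}z\le1/2$. The Paley–Wiener theorem then gives

$$\int_0^1|\eta(s)|^2s^{-2q'-1}ds<\infty.$$

By the Schwarz inequality, $r^{-1}\int_0^r|\eta|=O(r^{q'})$, and so $\eta(s)=O(s^{q'})$ by (10). Induction completes this step.

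*Step 5: $\eta=0$.* Choose $s_1>0$ with $C\|\delta\|_{s_1}\le1/4$, and choose $q>2A$. The number $N=\sup_{0<s\le s_1}s^{-q}\|\eta\|_s$ is finite, and (10) gives $N\le2AN/(q+1)$. Thus $\eta$ vanishes on $[0,s_1]$.

Suppose that $\eta$ vanishes on an interval $[0,s_0]$ with $s_0>0$. Then (2) and (6) give $\int_0^s\delta(x)(s-x)^{M-1}dx=0$ there. Fractional integration is injective, so $\delta$ also vanishes on $[0,s_0]$. For $s$ slightly larger than $s_0$, (10) applies and gives

$$\|\eta\|_s\le2A(1-s_0/s)\|\eta\|_s.$$

Hence $\eta$ vanishes beyond $s_0$. It follows that $\eta$ and $\delta$ vanish on $[0,\infty)$, that is, $\phi(s)=e^{-cs}$. ∎

The next lemma is known; it is a special case of the results of Alsmeyer and Meiners (2013). We include it because it follows quickly from Lemma 4.

**Lemma 5.** *If $\phi=\psi$, then $Q$ is Cauchy.*

**Proof.** Here $\delta=\eta$, so (2) and (6) give (K) with $\kappa(x)=M(1-x)^{M-1}+Mx^{M-1}$. Also $a_s(u)=a_s(1-u)$, so every element of $H(Q)$ is symmetric about $1/2$. On the other hand,

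$$e_\alpha(u)-e_\alpha(1-u)=\frac{m(\alpha)-1}{\alpha-1}\cdot\frac{u^\alpha-(1-u)^\alpha}{\alpha}.$$

The second factor is never identically zero. The first has no zero in $\mathcal A$. Indeed, $EB^{\alpha-1}>1$ for $0<\alpha<1$, and $|EB^{\alpha-1}|<1$ for $\operatorname{Re}\alpha\ge1$, $\alpha\ne1$, while $m(0)=0$ and $m'(1)=-E\log B>0$. So no $e_\alpha$ with $\alpha\in\mathcal A$ lies in $H(Q)$, and Lemma 4 applies. ∎

**Proposition 1.** *Let $M>0$, and let $Q_1,Q_2$ be distributions on $R$ with $\int\log(1+|x|)\,dQ_i<\infty$. The means $X$ and $Y$ are independent if and only if at least one of $Q_1,Q_2$ is Cauchy, possibly degenerate.*

**Proof.** Given the weights, $X$ and $Y$ are independent. If $\phi_1(s)=e^{-cs}$ for $s\ge0$, then $\prod_j\phi_1(P_js)=e^{-cs}$, as in Yamato (1984). The conditional distribution of $X$ is then nonrandom, so $X$ and $Y$ are independent.

Conversely, suppose that $X$ and $Y$ are independent and that neither factor is Cauchy. By Lemma 5, $\phi_i\ne\psi_i$ for $i=1,2$. By Lemma 3, used in both directions, both factors satisfy (K). Lemma 4 gives $\alpha,\beta\in\mathcal A$ with $e_\alpha\in H(Q_1)$ and $e_\beta\in H(Q_2)$. Since $e_{\bar\beta}=\bar e_\beta$ also lies in $H(Q_2)$, we may assume $\operatorname{Im}\alpha\cdot\operatorname{Im}\beta\le0$. Now (5) gives $E[e_\alpha(B)e_\beta(B)]=0$, contrary to Lemma 1. ∎

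**Remark.** The sufficiency in Proposition 1 uses only that the weights are nonnegative, sum to one, and are independent of the $V_j$. The necessity fails for general random weights. Let $(P_1,P_2,P_3)$ be uniform on the circle $\sum P_j=1$, $\sum P_j^2=2/5$, and let $Q_1$ be normal. Then $X$ is independent of the weights, and hence of $Y$, for every $Q_2$.

**Proposition 2.** *If $Q_1$ and $Q_2$ have first moments, then $\operatorname{Cov}(f(X),g(Y))\ge0$ for all convex Lipschitz functions $f$ and $g$.*

**Proof.** For a probability vector $p$, put $\Phi_1(p)=Ef(\sum_jp_jV_j)$, where the $V_j$ have the distribution $Q_1$. Define $\Phi_2$ in the same way from $g$ and $Q_2$. These functions are bounded and Lipschitz in $\ell^1$. They are symmetric and convex, and hence Schur-convex. By conditional independence, $\operatorname{Cov}(f(X),g(Y))$ equals the covariance in Lemma 2. ∎

## 4. Multivariate case

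We call a distribution on $R^d$ *Cauchy* if its image under every linear functional is Cauchy. This class contains the multivariate Cauchy distributions of Yamato (1984), and also ones without a center of symmetry (see Letac and Piccioni, 2018).

Let $Q=Q_1\times\dots\times Q_k$, where $Q_i$ is a distribution on $R^{d_i}$ with a finite logarithmic moment. Write $\mu(P)=(\mathbf X_1,\dots,\mathbf X_k)$ accordingly.

**Proposition 3.** *For every $M>0$ the following are equivalent.*

(a) *$\mathbf X_1,\dots,\mathbf X_k$ are independent.*

(b) *$\mathbf X_1,\dots,\mathbf X_k$ are pairwise independent.*

(c) *At most one of $Q_1,\dots,Q_k$ is not Cauchy.*

**Proof.** Clearly (a) implies (b). If two factors are not Cauchy, choose for each a linear functional whose image distribution is not Cauchy. By Proposition 1, these functionals of the two mean vectors are dependent. So (b) implies (c).

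Finally, the $\mathbf X_i$ are independent given the weights. If $Q_i$ is Cauchy, the first part of the proof of Proposition 1, applied to each linear functional, shows that the conditional distribution of $\mathbf X_i$ is $Q_i$. Under (c), at most one of the conditional distributions is random, and (a) follows. ∎

**Proposition 4.** *If $i\ne j$ and $Q_i,Q_j$ have first moments, then $\operatorname{Cov}(f(\mathbf X_i),g(\mathbf X_j))\ge0$ for all convex Lipschitz functions $f$ on $R^{d_i}$ and $g$ on $R^{d_j}$.*

The proof of Proposition 2 applies without change.
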